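# Volume Minimization Needs Anchor Points for Almost Every Softmax Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume minimization recovers a label-noise transition matrix when the clean class-posterior is *sufficiently scattered*, a condition weaker than the existence of *anchor points*. We ask how much weaker it is when the posterior is the output of a softmax layer. For every feature map and almost every last layer, we prove that three properties are equivalent: anchor points exist in the limit, the posterior is sufficiently scattered, and volume minimization recovers a transition matrix with positive entries. A quantitative version holds uniformly over all feature maps and covers infinitely wide networks. We then show that volume minimization has a different advantage. Its error exponent is a min–max margin, whereas that of anchor-based estimators is the corresponding max–min margin. For every unit-covariance Gaussian mixture with at least three classes and means in convex position, the cross-entropy plus log-determinant objective therefore converges strictly faster from noisy labels than anchor-based estimators given the true noisy posteriors.

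## 1 Introduction

Loss correction for noisy labels requires the transition matrix $T$ from clean to observed labels. The classical estimators read its columns off anchor points, whose clean label is certain (Liu & Tao, 2016; Patrini et al., 2017). Li et al. (2021) proposed VolMinNet, which selects the smallest simplex enclosing the noisy posteriors. They proved that it recovers $T$ under the sufficiently scattered assumption, and that this assumption is strictly weaker than having anchor points.

**Motivation.** That comparison ranges over arbitrary sets of probability vectors. The method, however, represents the clean posterior by a network, normally with a softmax output. Scattering requires posteriors on the boundary of the probability simplex, and a softmax approaches the boundary only when its logits diverge. A class with no anchor point must then stay within a bounded distance of the largest logit, without ever pulling away. This is an exact tie at infinity. We therefore ask: *which softmax posteriors are sufficiently scattered without having anchor points?*

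We show that almost none are. For almost every last layer, a missing anchor point prevents $T$ from being even a local minimizer of the volume.

This leaves the reported accuracy of VolMinNet to be explained. An anchor-based estimator needs one instance of class $j$ that excludes all competing classes at once. Volume minimization can exclude each competitor with a different instance. We prove that this exchange of quantifiers determines the two error exponents exactly.

Section 2 fixes the setting, and Section 3 bounds the error of volume minimization from both sides. Section 4 states the main results. Sections 5–7 contain related works, examples and conclusions. Proofs are in the appendix.

## 2 Label-Noise Learning with Volume Minimization

There are $C\ge3$ classes. We write $\Delta$ for the probability simplex, $e_j$ for its vertices and $\mathbf 1$ for the all-ones vector. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$-norm of a column. The *margin* of class $j$ at a logit vector $z$ is $m_j(z)=z_j-\max_{k\ne j}z_k$.

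The clean posterior is $p(x)\in\Delta$, and the noisy posterior is $Tp(x)$. Softmax outputs are strictly positive, so they can satisfy the two assumptions below only in the limit. We therefore work with the compact set
$$\mathcal K=\overline{\{p(x):x\in\mathcal X\}}.$$

**Definition 1 (anchor points).** The posterior has anchor points if $e_j\in\mathcal K$ for every $j$.

**Definition 2 (sufficiently scattered).** The posterior is sufficiently scattered if

1. $\mathrm{cone}(\mathcal K)$ contains $\mathcal R=\{y:\mathbf 1^\top y\ge\sqrt{C-1}\,\|y\|_2\}$, and
2. the only orthogonal matrices $Q$ with $\mathcal K\subseteq\mathrm{cone}(Q)$ are permutation matrices.

Definition 1 implies Definition 2 (Li et al., 2021, Proposition 1).

Let $\mathbb T$ be the set of column-stochastic matrices $S$ with $S_{jj}\ge S_{ij}$ for all $i,j$. Throughout, $T\in\mathbb T$ is invertible and
$$\kappa:=\min\Big\{\min_{i,j}T_{ij},\ \tfrac12\min_{i\ne j}(T_{jj}-T_{ij})\Big\}>0 .$$
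Thus $\kappa\le1/3$, and any matrix with unit column sums that is entrywise within $\kappa$ of $T$ belongs to $\mathbb T$.

With an unrestricted classifier, the criterion of Li et al. is
$$\min_{S\in\mathbb T}\ |\det S|\quad\text{subject to}\quad T\mathcal K\subseteq S\Delta. \tag{1}$$
Solutions exist by compactness. We measure their error by
$$\mathrm{err}(S)=\|T^{-1}S-I\|_1,$$
which is within a factor $\|T^{-1}\|_1$ of $\|S-T\|_1$.

Call an estimate *anchor-based* if its columns lie in $\mathrm{conv}(T\mathcal K)$. The smallest error of such an estimate is exactly $2\alpha$, where
$$\alpha=\max_j\min_{p\in\mathcal K}(1-p_j).$$

## 3 The Error of Volume Minimization

For criterion (1), the role of $\alpha$ is played by
$$q(\tau)=\max_{i\ne j}\ \inf\{p_i/p_j:\ p\in\mathcal K,\ p_j\ge\tau\},\qquad\inf\emptyset=\infty .$$
This is small when each competitor $i$ can be suppressed while class $j$ keeps probability $\tau$. Put $\tau_0=1/(2C)$ and $\eta=1/(100C)$.

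**Proposition 1.** *Every solution $\hat T$ of (1) satisfies*
$$\mathrm{err}(\hat T)\ge\frac{\min\{q(\tau_0),\kappa\}}{8C}.$$
*It also satisfies $\mathrm{err}(\hat T)\le7C^2q(1-\eta)$ whenever the right-hand side is less than $\kappa$.*

Neither bound assumes scattering or a softmax model. For the lower bound, we tilt one facet of the true simplex so that it cuts off the vertex of class $j$. For the upper bound, points near the vertices of each facet hold that facet in place.

## 4 Theoretical Results

### 4.1 Anchor points are almost always necessary

Let $\phi:\mathcal X\to\mathbb R^D$ be any feature map. Let $f:\mathcal X\to\mathbb R^C$ be bounded on every set on which $\phi$ is bounded. Consider
$$p(x)=\mathrm{softmax}\big(W\phi(x)+f(x)+b\big). \tag{2}$$

**Theorem 1.** *There is a Lebesgue-null set of matrices $W$, depending only on $\phi$ and $f$, outside which the following are equivalent for all $b$ and all $T$:*

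1. *The posterior has anchor points.*
2. *The posterior is sufficiently scattered.*
3. *$T$ is the unique solution of (1).*
4. *$T$ is a local minimizer of (1).*

Taking $f=0$ covers every network with a softmax last layer, whatever its hidden layers and input domain. Taking $\phi(x)=x$ and $f_j(x)=-\frac12x^\top\Sigma_j^{-1}x$ covers Gaussian classes with arbitrary covariances and priors, for almost all means.

The proof gives a dichotomy: each class either has an anchor point, or has probability zero at every point of $\mathcal K$ on the boundary of $\Delta$.

The exceptional set cannot be dropped. The theorem also fails for an output layer that produces exact zeros, such as sparsemax, the Euclidean projection onto $\Delta$ (Martins & Astudillo, 2016).

**Proposition 2.** *For every $C\ge3$, some posterior of the form (2) is sufficiently scattered and has no anchor point. With sparsemax in place of softmax, there is a feature map for which this happens on a nonempty open set of parameters $(W,b)$.*

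For bounded features, all four statements of Theorem 1 fail, and the relevant question is approximate recovery. The next theorem treats this case too. Its bound does not depend on the features or their dimension.

**Theorem 2.** *Let $Z\subseteq\mathbb R^C$ be any nonempty set of logit vectors. Let $Q$ be a uniformly random rotation fixing $\mathbf 1$, and let $\mathcal K=\overline{\mathrm{softmax}(QZ)}$. For $0<\varepsilon<\kappa/(9C)$ and $0<\gamma<1$,*
$$\Pr\big(\alpha>\gamma\text{ and some solution of (1) has error}\le\varepsilon\big)\le 8C^4\,\frac{\log(4C^2/\gamma)}{\log(1/(9C\varepsilon))}.$$
*Moreover, the four statements of Theorem 1 are almost surely equivalent.*

With $\gamma=\varepsilon^c$, the bound tends to $8C^4c$ as $\varepsilon\to0$. Outside an event of small probability, an accurate minimum-volume estimate thus forces anchor points of polynomially related accuracy.

By conditioning, Theorem 2 applies to any random logits whose law is rotation invariant. Examples are last layers with i.i.d. centered Gaussian rows, and $C$ i.i.d. centered Gaussian processes with continuous paths on $\mathcal X\subseteq\mathbb R^d$, as in infinitely wide random networks.

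### 4.2 Volume minimization improves the exponent

**Definition 3 (margins).** For a nonempty compact set $Z\subseteq\mathbb R^C$, let $Z_j=\{z\in Z:m_j(z)\ge0\}$ and
$$a=\min_j\ \max_{z\in Z_j}\ \min_{i\ne j}(z_j-z_i),\qquad v=\min_j\ \min_{i\ne j}\ \max_{z\in Z_j}(z_j-z_i),$$
where a maximum over the empty set is $0$. Note that $a\le v$.

**Theorem 3.** *Let $\Phi\subseteq\mathbb R^D$ be nonempty and compact, let $Z=W\Phi$, and let $\mathcal K=\mathrm{softmax}(\beta Z+b)$. For almost every $W$, the solutions of (1) satisfy*
$$\alpha=e^{-a\beta+o(\beta)},\qquad\mathrm{err}(\hat T)=e^{-v\beta+o(\beta)}\qquad(\beta\to\infty),$$
*and $v>0$ if and only if $a>0$. If $\Phi$ is convex, these statements hold for every $W$, and $a\le v\le(C-1)a$. Both inequalities are sharp.*

The same exponent governs the trained objective on noisy labels. Suppose $X\mid Y=j\sim N(\mu_j,I_d)$, with positive class priors. Compute $a$ and $v$ from $Z=\{(\mu_j^\top\omega)_j:\|\omega\|_2\le1\}$. By the minimax theorem,
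$$a=\min_j\mathrm{dist}\big(\mu_j,\mathrm{conv}\{\mu_k:k\ne j\}\big). \tag{3}$$

Given $n$ independent noisy examples, let $\hat T_n$ minimize the VolMinNet objective
$$-\frac1n\sum_{l=1}^n\log\,[Sh(X_l)]_{\tilde Y_l}+\lambda_n\log|\det S|. \tag{4}$$
Here $h:\mathbb R^d\to\Delta$ ranges over functions that are constant on the cubes of the unit grid. The matrix $S$ ranges over $\mathbb T$, subject to $|\det S|\ge\delta$ for a fixed $0<\delta<|\det T|$. Without such a floor, (4) is unbounded below.

**Theorem 4.** *Suppose $\lambda_n\to0$ and $n\lambda_n\ge\exp((\log n)^{3/4})$.*

1. *If $a=0$, then $\mathrm{err}(\hat T_n)$ exceeds a positive constant with probability tending to one.*
2. *If $a>0$, then $v>a$ and*
$$\mathrm{err}(\hat T_n)=\exp\Big(-(v+o_P(1))\sqrt{2\log(1/\lambda_n)}\Big).$$
3. *Consider any estimate whose columns are averages of the true noisy posterior, taken over sample points or conditionally on regions of probability at least $1/n$. Its error is at least $\exp\big(-(a+o_P(1))\sqrt{2\log n}\big)$.*

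For the smallest permitted $\lambda_n$, we have $\log(1/\lambda_n)\sim\log n$. Hence VolMinNet is consistent for exactly those mixtures that have anchor points. On every one of them, it has a strictly better exponent than the anchor-based oracle.

## 5 Related Works

Identifiability of minimum-volume factorization under scattering is due to Fu et al. (2015) and Lin et al. (2015). Li et al. (2021) brought it to label noise, and Ibrahim et al. (2023) to deep learning from crowds. These works give sufficient conditions, whereas Theorem 1 gives a necessary and sufficient one for almost every softmax posterior.

Two earlier ideas are close to our proofs. Klee (1986) showed that a locally minimal enclosing simplex touches the enclosed convex body at the centroid of each facet. Our Lemma 1 is a quantitative facet-tilting argument of that kind. Demeter et al. (2020) observed that a softmax class whose weight vector lies in the convex hull of the others cannot have probability near one. This explains the absence of anchor points when (3) vanishes. They do not consider scattering or transition matrices.

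The closest stability result we know is by Barbarino et al. (2025). It bounds the error from above for perturbations of data satisfying an expanded scattering condition. Proposition 1 needs no such condition and includes a lower bound, which is what yields exact exponents. Najafi et al. (2021) and Li, Guo & Zeng (2026) give sample bounds for directly observed points that are uniform on a simplex. The latter also restrict the volume to prevent collapse.

For label noise, Zhang et al. (2021) give an end-to-end estimator that assumes anchor points, and de Juan et al. (2026) obtain finite-sample guarantees through selective classification. Theorem 4 shows that volume minimization can go below the bias of estimating each column on a single selected region. We know of no earlier result giving this separation or the equivalence in Theorem 1.

## 6 Examples

We report no experiments. In the following cases, the exponents follow directly from Definition 3.

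| Configuration | Anchor exponent $a$ | Volume exponent $v$ |
|---|---|---|
| Gaussian means at mutual distance $s$ | $s\sqrt{C/(2C-2)}$ | $s$ |
| Gaussian means on a regular $C$-gon of radius 1, $C\ge4$ | $2\sin^2(\pi/C)$ | $2a\cos(\pi/C)$ |
| Collinear Gaussian means | $0$ | $0$ |
| $Z=\mathrm{conv}\{e_1,\dots,e_C\}$ | $1$ | $1$ |
| $Z=\mathrm{conv}\{-e_1,\dots,-e_C\}$ | $1/(C-1)$ | $1$ |

In the first row, $v$ is attained in the direction $\mu_j-\mu_i$. In the second, it is attained on the boundary between $j$ and one neighbor, with $i$ the other neighbor. For large polygons, volume minimization therefore nearly squares the anchor-based error. The last two rows show that the inequalities in Theorem 3 are sharp.

## 7 Discussion and Conclusion

For almost every softmax posterior, volume minimization succeeds exactly when anchor-based estimation does. Its benefit is a better error exponent. Proposition 2 shows that an output layer with exact zeros lets the weaker assumption hold on an open set of parameters.

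The results have limits. Real data may lie in the exceptional set, for example when some classes are structurally impossible for some inputs. Our statements about (1) and (4) assume that $T$ has positive entries, which excludes pure pair flipping, although the equivalence of the two assumptions does not involve $T$. The rates are for fixed $C$ and $d$ and for exact minimizers. Finally, we do not rule out identification from further structure, such as a known parametric form of the posterior.

## A Appendix

### A.1 Proof of Proposition 1

For $i\ne j$, $0<\tau<1$ and $0<t\le\kappa$, define a matrix $M$ by
$$Me_i=e_i,\qquad Me_j=e_j+\frac{t(1-\tau)}{1+t}(e_i-e_j),\qquad Me_k=e_k+t\tau(e_k-e_i)\quad(k\ne i,j).$$

**Lemma 1.** *The matrix $TM$ lies in $\mathbb T$ and is entrywise within $t$ of $T$. The simplex $M\Delta$ contains every $p\in\Delta$ with $p_j\le\tau$ or $p_i\ge tp_j$. For $\tau=\tau_0$, we have $(1+t)^{-1}\le\det M\le e^{-t/4}$.*

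*Proof.* Each column of $TM-T$ is a difference of two probability vectors multiplied by at most $t$. This gives the first claim. For $p\in\Delta$, the vector $g=M^{-1}p$ sums to one, and
$$g_i=\frac{p_i-t(p_j-\tau)}{1+t\tau},\qquad g_j=\frac{(1+t)p_j}{1+t\tau},\qquad g_k=\frac{p_k}{1+t\tau}.$$
This gives the second claim. Finally, $\det M=(1+t\tau)^{C-1}/(1+t)$. For $\tau=\tau_0$, the numerator is at most $e^{t/2}$, while $1+t\ge e^{3t/4}$ because $t\le1/2$. ∎

Every eigenvalue of $T^{-1}S$ is within $\mathrm{err}(S)$ of $1$. Hence, for $0<s\le1$,
$$|\det S|\le e^{-s}|\det T|\quad\Longrightarrow\quad\mathrm{err}(S)\ge1-e^{-s/C}\ge\frac{s}{2C}. \tag{5}$$

**Lemma 2.** *Let $0\le r<\kappa/(7C^2)$, and let $S\in\mathbb T$ satisfy $|\det S|\le e^r|\det T|$. Suppose that for each $i\ne j$ there is $u^{ij}\in\mathbb R^C$ with*
$$Tu^{ij}\in S\Delta,\qquad\|u^{ij}-e_j\|_1\le2\eta,\qquad|u^{ij}_i|\le r.$$
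*Then $\mathrm{err}(S)\le7C^2r$.*

*Proof.* We first locate $S$ up to a permutation. Let the $j$th column of $U$ be any one of the vectors $u^{ij}$. Then $\|U-I\|_1\le2\eta$, so $|\det U|\ge(1-2\eta)^C\ge0.98$. We have $TU=SB$ for a column-stochastic $B$. Thus $S$ is invertible and $|\det B|\ge0.98e^{-r}\ge0.97$.

Hadamard's inequality gives $|\det B|\le\|Be_j\|_2\le(\max_kB_{kj})^{1/2}$. So each column of $B$ has an entry of at least $0.94$. These entries lie in different rows, since otherwise subtracting two columns would give $|\det B|\le0.12$. Hence $\|\Pi B-I\|_1\le0.12$ for some permutation matrix $\Pi$.

Write $\Pi S^{-1}T=I+N$. Then $N=(\Pi B-U)U^{-1}$, so
$$\|N\|_1\le\frac{0.12+2\eta}{1-2\eta}\le0.13 .$$
Let $\nu_+$ and $\nu_-$ be the sums of the positive and negative parts of the off-diagonal entries of $N$, and let $\nu=\nu_++\nu_-$. The columns of $N$ sum to zero. Therefore $\operatorname{tr}N=\nu_--\nu_+$ and $\sum_{i,j}|N_{ij}|\le2\nu$. By Hadamard's inequality again,
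$$-r\le\log|\det(I+N)|\le\operatorname{tr}N+\tfrac12\|N\|_F^2\le\nu_--\nu_++0.13\nu .$$
It follows that $0.87\nu\le2\nu_-+r$.

Next, $(I+N)u^{ij}\ge0$. Its $i$th coordinate gives
$$0.99\,(N_{ij})_-\le1.13\,r+2\eta\sum_{k\ne i}|N_{ik}| .$$
Summing over all pairs yields $0.99\nu_-\le1.13C^2r+0.02\nu$. The two estimates together give $\nu\le3C^2r$. Thus $\|N\|_1\le6C^2r$ and
$$\mathrm{err}(S\Pi^\top)=\|(I+N)^{-1}-I\|_1\le7C^2r<\kappa .$$
Each column of $S\Pi^\top$ therefore has its unique largest entry on the diagonal. Since $S\in\mathbb T$, this forces $\Pi=I$. ∎

For the lower bound in Proposition 1, we may assume $q(\tau_0)>0$. Apply Lemma 1 to a pair attaining $q(\tau_0)$, with $t=\min\{q(\tau_0),\kappa\}$. Then $TM$ is feasible, and (5) applies to $\hat T$ with $s=t/4$.

For the upper bound, $T$ is feasible, so $|\det\hat T|\le|\det T|$. Apply Lemma 2 with $r=q(1-\eta)$, taking as $u^{ij}$ the points that attain the infima in its definition. ∎

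### A.2 Proof of Theorem 1

Fix $j$. We show that, for almost every $W$ and all $b$, either $e_j\in\mathcal K$ or
$$\text{every }p\in\mathcal K\text{ with }p_j>0\text{ has all coordinates positive.} \tag{6}$$
If $\phi$ is bounded, so are the logits, and (6) holds. Otherwise define
$$g(W)=\limsup_{\|\phi(x)\|_2\to\infty}\frac{m_j(W\phi(x)+f(x)+b)}{\|\phi(x)\|_2}\in[-\infty,\infty].$$
This does not depend on $b$. The quotients are uniformly Lipschitz in $W$. Hence $g$ is identically $+\infty$, identically $-\infty$, or finite and continuous.

*The zero set of $g$ is null.* Only the finite case needs proof. Fix all rows of $W$ except the $j$th row $w_j$. Each quotient is affine in $w_j$, so $g$ is convex in $w_j$.

Suppose $g=0$ at $w_j$. Choose a sequence attaining the upper limit along which $\phi(x)/\|\phi(x)\|_2$ converges to a unit vector $\omega$. Replacing $w_j$ by $w_j+s\omega$ gives $g\ge s$ for every $s>0$. So $w_j$ lies on the boundary of the convex set $\{g\le0\}$. The boundary of a convex set is null, and Fubini's theorem proves the claim.

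*The dichotomy.* If $g(W)>0$, the margin of class $j$ is unbounded above, so $e_j\in\mathcal K$. Suppose $g(W)<0$, and fix $\tau>0$. On $\{x:p_j(x)\ge\tau\}$ the margin is at least $\log\tau$, so $\phi$ is bounded there. The logits are then bounded on this set, and all coordinates of $p(x)$ are bounded away from zero. Passing to limits gives (6).

*The equivalence.* Discard the null sets of all $C$ classes. Statement 1 implies statement 2, as recalled in Section 2. It implies statement 3 by Proposition 1, since $q(1-\eta)=0$. Statement 3 implies statement 4.

Now suppose statement 1 fails. Then (6) holds for some $j$. Fix $i\ne j$.

The vector $\mathbf 1-e_i$ belongs to $\mathcal R$. A representation of it as a positive combination of points of $\mathcal K$ could use only points with $p_i=0$. By (6), those points have $p_j=0$, which is impossible. So statement 2 fails.

By (6) and compactness, $p_i/p_j$ is bounded away from zero on $\{p\in\mathcal K:p_j\ge\tau_0\}$. For every small $t>0$, Lemma 1 gives a feasible matrix within $t$ of $T$ and of smaller volume. So statement 4 fails. ∎

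### A.3 Proof of Proposition 2

Suppose that for every ordered pair $j\ne k$, the set $\mathcal K$ contains $(1-s_{jk})e_j+s_{jk}e_k$ with $0<s_{jk}<1/3$. We show that it is sufficiently scattered.

Let $y\ne0$ have nonnegative inner product with all these points. If $y\ge0$, then $\mathbf 1^\top y\ge\|y\|_2$, with equality only on the coordinate axes. If some $y_j<0$, then $y_k>2|y_j|$ for all $k\ne j$. In that case $\mathbf 1^\top y>0$, and since $C\ge3$,
$$(\mathbf 1^\top y)^2-\|y\|_2^2=\sum_{k\ne j}y_k\Big(\sum_{l\ne j,k}y_l-2|y_j|\Big)>0 .$$
The dual cone of these finitely many points is thus contained in $\{y:\mathbf 1^\top y\ge\|y\|_2\}$, which is the dual of $\mathcal R$. This proves condition 1.

If $\mathcal K\subseteq\mathrm{cone}(Q)$ with $Q$ orthogonal, each column of $Q$ is such a vector $y$, so its sum is at least one. The squares of the column sums add up to $C$. All the sums therefore equal one, and the columns are coordinate vectors. This proves condition 2.

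For softmax, take $W=I$ and $f=b=0$. For each $j\ne k$ and each positive integer $l$, include the feature with entries $\log\frac34$ at $j$, $\log\frac14$ at $k$, and $-l$ elsewhere. Then $\mathcal K$ contains $\frac34e_j+\frac14e_k$, and no posterior probability exceeds $3/4$.

For sparsemax, use the finitely many features with entries $\frac34$ at $j$, $\frac14$ at $k$, and $-1$ elsewhere. The projection of $z$ onto $\Delta$ is $(z-\theta\mathbf 1)_+$, with $\theta$ continuous in $z$ and zero at these features. For $(W,b)$ near $(I,0)$, the outputs are therefore still supported on $\{j,k\}$, with weights near $(\frac34,\frac14)$. ∎

### A.4 Proof of Theorem 2

We may assume that $Z$ is countable and that its vectors sum to zero. By Proposition 1, it suffices to bound the probability of
$$E=\{q(\tau_0)\le8C\varepsilon,\ \alpha>\gamma\}.$$
Put $s=\log(4C)$, $u=\log(C/\gamma)$ and $L=\log(1/(9C\varepsilon))$. The claimed bound is $8C^4(s+u)/L$, so we may assume $s+u<L/2$.

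Let $E_{ij}$ be the set of rotations $Q$ such that

- **(a)** some $z\in QZ$ has $m_j(z)\ge-s$, $z_i=\min_kz_k$ and $z_j-z_i\ge L$;
- **(b)** no $z\in QZ$ has $m_j(z)>u$.

Then $E\subseteq\bigcup_{i\ne j}E_{ij}$. Indeed, a margin above $u$ gives $1-p_j\le\gamma$, so (b) holds for some $j$. For that $j$, the bound on $q(\tau_0)$ supplies a logit vector with $p_j>1/(4C)$ and $\min_ip_i/p_j<9C\varepsilon$. This gives (a).

Fix $i,j$ and $Q\in E_{ij}$, with $z$ as in (a). Let $\rho=z_j-z_i\ge L$. Since $z$ sums to zero,
$$-z_i\ge\rho/C,\qquad-s\le z_j\le\rho,\qquad|z_i|+|z_j|\le\rho+2s\le2\rho .$$
Let $\bar e_k=e_k-\mathbf 1/C$ and $G=\bar e_i\bar e_j^\top-\bar e_j\bar e_i^\top$. This matrix is skew-symmetric, annihilates $\mathbf 1$ and has spectral norm at most one. Also $Gz=z_j\bar e_i-z_i\bar e_j$. Taylor's formula gives
$$\|e^{\theta G}z-z-\theta Gz\|_2\le\tfrac12\theta^2\|Gz\|_2\le\theta^2\rho .$$
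Let $z'=e^{\theta G}z$, with $0\le\theta\le\theta_1:=1/(4C)$. Then
$$z'_j-z'_k\ge-s+\frac{\theta\rho}{C}-2\theta^2\rho\ge-s+\frac{\theta L}{2C}\quad(k\ne i,j),$$
$$z'_j-z'_i\ge\rho(1-\theta-2\theta^2)\ge L/2>u .$$
If also $\theta>\theta_0:=2C(s+u)/L$, then $m_j(z')>u$, so $e^{\theta G}Q\notin E_{ij}$.

Consequently, for every rotation $Q$, the set $\{\theta\in[0,\theta_1]:e^{\theta G}Q\in E_{ij}\}$ has diameter at most $\theta_0$. By invariance of Haar measure, its expected length is $\theta_1\Pr(E_{ij})$. Hence
$$\Pr(E_{ij})\le\theta_0/\theta_1=8C^2(s+u)/L .$$
Summing over pairs proves the bound.

Letting $\varepsilon\to0$ and then $\gamma\to0$ shows that, almost surely, $q(\tau_0)=0$ implies $\alpha=0$. Local minimality of $T$ implies $q(\tau_0)=0$ by Lemma 1. So does scattering, because a representation of $\mathbf 1-e_i$ must use a point with $p_i=0$ and $p_j\ge1/(C-1)$. The remaining implications are as in A.2. ∎

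### A.5 Proof of Theorem 3

Write $a_j=\max_{Z_j}m_j$ and $v_{ij}=\max_{Z_j}(z_j-z_i)$. The formula for $\alpha$ follows from
$$\tfrac12\min\{1,e^{-m_j(z)}\}\le1-\mathrm{softmax}(z)_j\le C\min\{1,e^{-m_j(z)}\}.$$

*Lower bound.* Choose $i,j$ with $v_{ij}=v$. If $\mathrm{softmax}(\beta z+b)_j\ge\tau_0$, then $m_j(z)\ge-O(1/\beta)$. By compactness, $z_j-z_i\le v+o(1)$ uniformly over such $z\in Z$. Thus
$$p_i/p_j\ge e^{-(v+o(1))\beta}\quad\text{for all }p\in\mathcal K\text{ with }p_j\ge\tau_0. \tag{7}$$
Proposition 1 gives $\mathrm{err}(\hat T)\ge e^{-v\beta+o(\beta)}$. This settles the case $v=0$, since the error is bounded.

*Upper bound.* Call $Z$ *regular* if every positive $v_{ij}$ equals $\sup\{z_j-z_i:z\in Z,\ m_j(z)>0\}$. Suppose $Z$ is regular and $v>0$. Then $a>0$. Given $0<\epsilon<v$, choose for each pair a point $z\in Z$ with $m_j(z)>0$ and $z_j-z_i>v-\epsilon$. Its posterior tends to $e_j$, so $q(1-\eta)=O(e^{-(v-\epsilon)\beta})$. Proposition 1 gives the matching upper bound.

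*Almost every $W$ gives a regular set.* If regularity fails at $(i,j)$, there is a rational $0<r<v_{ij}$ such that $z_j-z_i\le r$ for all $z\in Z$ with $m_j(z)>0$. Then $W$ is a zero of the continuous function
$$g_r(W)=\max_{\varphi\in\Phi}\ \min\{m_j(W\varphi),\ (w_j-w_i)^\top\varphi-r\}.$$
The inner minimum equals $w_j^\top\varphi$ plus a term independent of $w_j$. So $g_r$ is convex in $w_j$. At a zero, a maximizer $\varphi$ is nonzero because $r>0$, and moving $w_j$ in direction $\varphi$ makes $g_r$ positive. As in A.2, the zero set is null. There are only countably many triples $(i,j,r)$.

*The convex case.* Each $Z_j$ is now convex. If it is nonempty, average the $C-1$ points attaining $v_{ij}$ for $i\ne j$. The average has margin at least $\min_iv_{ij}/(C-1)$. Hence $v\le(C-1)a$. If $v>0$, each $Z_j$ therefore contains a point of positive margin. By convexity, such points are dense in $Z_j$, so $Z$ is regular. Sharpness follows from the last two rows of the table in Section 6. ∎

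### A.6 Proof of Theorem 4

Write $\lambda=\lambda_n$ and $R=\sqrt{2\log(1/\lambda)}\le\sqrt{2\log n}$. The clean logits are $\mu_j^\top x+b_j$. Theorem 3 therefore applies to the posteriors on the ball $\|x\|_2\le\beta$, with $\Phi$ the unit ball. Below, "with high probability" means with probability tending to one.

For an occupied cube $c$, let $\pi_c$ be its fraction of the sample and $y_c$ its empirical noisy-label distribution. Let $\bar p_c=\mathbb E[p(X)\mid X\in c]$. Up to a constant, objective (4) is
$$\sum_c\pi_c\,\mathrm{KL}(y_c\|Sh_c)+\lambda\log|\det S| .$$

*Sampling error.* Put $\Xi=\sum_c\pi_c\mathrm{KL}(y_c\|T\bar p_c)$. Given the cube memberships, the labels in $c$ are i.i.d. with law $T\bar p_c$. Bounding KL by $\chi^2$ shows that each occupied cube contributes at most $(C-1)/n$ in expectation.

The ball of radius $2\sqrt{\log n}$ meets $O((\log n)^{d/2})$ cubes, and the expected number of observations outside it tends to zero. Hence $\mathbb E\,\Xi=O((\log n)^{d/2}/n)$. The assumption on $\lambda$ gives
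$$\Xi/\lambda=o_P(e^{-KR})\quad\text{for every fixed }K\ge0. \tag{8}$$

*Upper bound in part 2.* Compare the minimizer $(\hat T_n,\hat h)$ with $(T,\bar p)$. Since $|\det T|\le1$, this gives
$$\log\frac{|\det\hat T_n|}{|\det T|}\le\frac\Xi\lambda,\qquad\sum_c\pi_c\mathrm{KL}(y_c\|\hat T_n\hat h_c)\le\Xi+\lambda\log\frac1\delta. \tag{9}$$
Fix $0<\epsilon<v/2$ and $i\ne j$. By regularity, there is $\omega$ with $\|\omega\|_2<1$ such that $(\mu_j-\mu_k)^\top\omega>0$ for all $k\ne j$, and $(\mu_j-\mu_i)^\top\omega>v-\epsilon$. Let $c$ be the cube containing $R\omega$. Then
$$\bar p_c\to e_j,\qquad(\bar p_c)_i=O(e^{-(v-\epsilon)R}).$$
This cube has probability $\lambda^{\|\omega\|_2^2+o(1)}$, so its expected count diverges. With high probability, $\pi_c$ is at least half that probability.

By (8) and (9), both $\mathrm{KL}(y_c\|T\bar p_c)$ and $\mathrm{KL}(y_c\|\hat T_n\hat h_c)$ are $O_P(\lambda^{\xi})$ for some $\xi>0$. By Pinsker's inequality, $u^{ij}=T^{-1}\hat T_n\hat h_c$ is within $O_P(e^{-\xi R^2/4})$ of $\bar p_c$. The determinant hypothesis of Lemma 2 also follows from (8) and (9). So the lemma applies with $r=e^{-(v-2\epsilon)R}$, and with high probability
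$$\mathrm{err}(\hat T_n)\le7C^2e^{-(v-2\epsilon)R}.$$

*Lower bound in part 2.* Let $\beta=(1+\epsilon)R$ and $t=e^{-(v+\epsilon)\beta}$. Take $M$ from Lemma 1, with $\tau=\tau_0$ and a pair attaining $v$. For large $n$, (7) gives $p(x)\in M\Delta$ whenever $\|x\|_2\le\beta$. By convexity, $\bar p_c\in M\Delta$ for every cube inside this ball.

Use the competitor $S=TM$, with $h_c=M^{-1}\bar p_c$ on those cubes and $h_c$ arbitrary elsewhere. For large $n$, it satisfies $|\det S|\ge\delta$ and has entries at least $\kappa/2$. Each remaining cube thus has divergence at most $\log(2/\kappa)$. These cubes have total probability $\lambda^{(1+\epsilon)^2+o(1)}$. Comparing objectives and using (8), with high probability
$$\log\frac{|\det\hat T_n|}{|\det T|}\le-\frac t4+\frac\Xi\lambda+O_P(\lambda^\epsilon)\le-\frac t8 .$$
By (5), $\mathrm{err}(\hat T_n)\ge t/(16C)$. Letting $\epsilon\to0$ proves the rate.

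*The strict inequality.* Suppose $v=a>0$, and choose $i,j$ with $v_{ij}=a$. Then $a\le a_j\le v_{ij}=a$. Let $\omega$ attain $a_j$, so that $(\mu_j-\mu_k)^\top\omega\ge a$ for every $k\ne j$.

This $\omega$ also attains $v_{ij}$, and class $j$ has the largest logit throughout a neighborhood of it. So $\omega$ is a local, hence global, maximizer of $(\mu_j-\mu_i)^\top\omega$ on the unit ball. It follows that $\|\mu_j-\mu_i\|_2=a$ and $\omega=(\mu_j-\mu_i)/a$. For a third class $k$,
$$(\mu_k-\mu_j)^\top(\mu_i-\mu_j)\ge a^2>0 .$$
Moving slightly from $\mu_j$ toward $\mu_k$ therefore gives a point at distance less than $a$ from $\mu_i$. This contradicts (3).

*Part 1.* By (3), some $\mu_j$ is a convex combination $\sum_{k\ne j}c_k\mu_k$. Fix $i$ with $c_i>0$. For the clean logits $z(x)$, the sum $\sum_{k\ne j}c_k(z_j-z_k)$ is constant in $x$. When $p_j(x)\ge\tau_0$, each difference is at least $\log\tau_0$, so $z_j-z_i$ is bounded above.

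A fixed small $t>0$ therefore gives $p(x)\in M\Delta$ for all $x$, with $|\det TM|\ge\delta$. The comparison above now has no remaining cubes. It yields $\mathrm{err}(\hat T_n)\ge t/(16C)$ with high probability.

*Part 3.* Let $\beta=(1+\epsilon)\sqrt{2\log n}$, so that $\Pr(\|X\|_2>\beta)=o(1/n)$. With high probability, this ball contains every sample point. It also carries at least half the mass of every region of probability at least $1/n$, for large $n$.

By Theorem 3, some class $j$ satisfies $1-p_j(x)\ge e^{-(a+o(1))\beta}$ throughout the ball. The $j$th column of the estimate therefore has error at least $e^{-(a+o(1))\beta}$. Letting $\epsilon\to0$ completes the proof. ∎
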